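\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TD}{T_{\mathrm{D}}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A Short Derivation of the Age of Information for Multicast with Deadlines and Shifted Exponential Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An access point multicasts status updates to $N$ devices and replaces each update once $K$ devices have received it or its deadline has passed. For independent and identically distributed (i.i.d.) shifted exponential service times, Li, Zhou, and Chen found closed forms for the average age of information (AoI) and the average peak AoI, under both fixed and shifted exponential deadlines. We give a short, self-contained proof of their result. It rests on two observations. First, an age recursion that Talak, Karaman, and Modiano used for preemptive queues remains valid when the replacement time of an update depends on its service time. Second, until a given device receives an update, the replacement rule involves only the deadline and the other devices. Both ages then follow from two binomial tail probabilities, with no conditioning on reception outcomes and no second moment of a random sum. One calculation covers all i.i.d.\ deadlines that are independent of the service times and exceed their shift, and it gives both ages as almost sure limits.
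\end{abstract}

\section{Introduction}

In many Internet of Things (IoT) systems, one source keeps several devices informed about a changing state. The source has to decide how long to persist with each update. A longer transmission reaches more devices, but it delays the next measurement. A natural rule is to stop after $K$ acknowledgments or at a deadline, whichever comes first.

The \textit{age of information} (AoI) measures the freshness that such a rule achieves \cite{kaul}. At a given device, it is the time since the newest update held by that device was generated. Its value just before a reception is a \textit{peak AoI} \cite{costa}. Li, Zhou, and Chen \cite{li} computed the long-run averages of both quantities for this rule. The purpose of this paper is to simplify the proof of their result.

\subsection{Related Works}

Zhong, Soljanin, and Yates \cite{zhong} analyzed stopping after $K$ acknowledgments without a deadline. They cut the age curve into one polygon per successful delivery, so that each polygon spans a geometric number of transmissions. Li, Zhou, and Chen extended this method to fixed deadlines \cite{liconf}, and then to random deadlines and the peak AoI \cite{li}. With a deadline, the length of a transmission is no longer independent of its success at a given device. Their derivation therefore separates four outcomes, finds their probabilities and conditional moments, and computes two moments of a random sum of failed transmissions. This is done once for each type of deadline, in six propositions altogether. We know of no other derivation for this model.

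The closest work in method concerns a single preemptive queue. Talak, Karaman, and Modiano \cite[Lemma~2]{talak} cut the age curve at every generation time and use a recursion for the age at those times. Their result assumes that service times are independent of inter-generation times, which fails in multicast because the receptions themselves trigger the next update. Proposition~\ref{prop:age} below consists of their formulas with this assumption removed, and the decomposition in its proof is theirs. They also simplified the average age for unshifted exponential service by using memorylessness \cite[Lemma~5]{talak}, and our identity \eqref{eq:hazard} plays the same role. Kesidis, Konstantopoulos, and Zazanis \cite{kesidis} treated the preemptive system by Palm calculus. They give a cycle representation of the age for general stationary input and evaluate it when arrivals and services are independent.

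\subsection{Main Contributions}

We keep the model of \cite{li}. Service times are independent and identically distributed (i.i.d.) and shifted exponential. Deadlines are i.i.d., independent of the service times, and larger than the shift. Under these assumptions, our contributions are the following.

\begin{itemize}
\item We observe that the argument of \cite{talak} needs independence only between different updates, and so applies to multicast. The reason why a transmission ends never has to be identified, and the random sum of \cite{zhong,li} is replaced by one geometric series.

\item We remove the tagged device from the stopping rule, which makes the rule independent of that device without changing what it receives. Every required expectation is then an integral of one of two binomial tail probabilities. No density of an order statistic is needed.

\item We obtain one pair of formulas for all $1\le K\le N$ and all such deadline distributions (Theorem~\ref{thm:main}). Each of the two cases of \cite{li} follows by evaluating two elementary integrals.
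\end{itemize}

Apart from elementary probability, the proof uses only the ergodic theorem.

Section~\ref{sec:model} sets up the model and reduces both ages to expectations over one transmission. Section~\ref{sec:general} evaluates them, and Section~\ref{sec:cases} specializes to fixed and random deadlines. Section~\ref{sec:disc} compares the outcome with earlier formulas, and Section~\ref{sec:con} concludes. Appendices A and B prove the two propositions. Appendix C serves only the comparison with \cite{li}.

\section{System Model}\label{sec:model}

An access point (AP) sends updates $j=1,2,\ldots$ to devices $1,\ldots,N$. Delivering update $j$ to device $n$ takes time $T_{n,j}$. These service times are i.i.d., with rate $\lambda_s>0$ and shift $c\ge0$:
\begin{equation}
\PP(T_{n,j}>t)=z(t):=e^{-\lambda_s(t-c)},\qquad t\ge c .
\end{equation}
Update $j$ has a deadline $T_{\mathrm{D},j}\in(c,\infty]$. The deadlines are i.i.d.\ and independent of the service times, and we write $G(t)=\PP(T_{\mathrm{D},j}>t)$. This includes a fixed deadline larger than $c$. With a fixed deadline of at most $c$, almost surely nothing is delivered.

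Fix $1\le K\le N$, and let $T_{N,j}(K)$ be the $K$-th smallest of $T_{1,j},\ldots,T_{N,j}$. The AP generates update $j$ at time $t_j$, where $t_1=0$, and transmits it for a duration
\begin{equation}
X_j=t_{j+1}-t_j=\min\{T_{\mathrm{D},j},\,T_{N,j}(K)\}.
\end{equation}
By symmetry it suffices to study one tagged device $n$. Put
\begin{equation}
\begin{gathered}
T_j=T_{n,j},\qquad I_j=\one\{T_j\le X_j\},\\
R_j=\min\{T_j,X_j\}.
\end{gathered}
\end{equation}
The device receives update $j$, at time $t_j+T_j$, exactly when $I_j=1$. Whether or not it does, $R_j$ is the time it spends waiting for that update. We drop the index $j$ for a generic update and write $p=\E[I]$.

The AoI is $\Delta_n(t)=t-u_n(t)$, where $u_n(t)$ is the generation time of the newest update received at or before time $t$. The initial age $\Delta_n(0)$ is finite and otherwise arbitrary. The average AoI and the average peak AoI are
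\begin{align}
\bar\Delta_n&=\lim_{\mathcal{T}\to\infty}\frac1{\mathcal{T}}\int_0^{\mathcal{T}}\Delta_n(t)\dd t,\label{eq:defavg}\\
\bar P_n&=\lim_{J\to\infty}\frac{\sum_{j=1}^J I_j\,\Delta_n\big((t_j+T_j)^-\big)}{\sum_{j=1}^J I_j}.\label{eq:defpeak}
\end{align}
The first proposition expresses both in terms of a single update.

\begin{prop}\label{prop:age}
Let $(X_j,T_j)$, $j\ge1$, be i.i.d.\ pairs of positive random variables with $\E[X^2]<\infty$ and $p>0$. The two entries of a pair may be dependent. Then the limits \eqref{eq:defavg} and \eqref{eq:defpeak} exist almost surely, and
\begin{equation}\label{eq:age}
\bar\Delta_n=\frac{\E[X^2]}{2\E[X]}+\frac{\E[R]}{p},\qquad
\bar P_n=\frac{\E[X]+\E[TI]}{p}.
\end{equation}
\end{prop}
\begin{proof}
The proof is in Appendix A.
\end{proof}

\section{Analysis of Average (Peak) AoI with General Deadlines}\label{sec:general}

\subsection{Moments of a Single Transmission}

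The deadline distribution enters only through the integrals
\begin{equation}\label{eq:phi}
\phi_r(s)=\int_c^\infty t^r e^{-s(t-c)}G(t)\dd t,\qquad s>0 .
\end{equation}
For $0\le i\le K-1$ and $m\in\{N-1,N\}$, let $s_i=(N-i)\lambda_s$ and
\begin{equation}\label{eq:b}
b_{m,i}=(-1)^{K-1-i}\binom{m}{i}\binom{m-1-i}{K-1-i}.
\end{equation}
Here $\binom{-1}{0}=1$, and $\binom{a}{k}=0$ for $0\le a<k$. These conventions matter only when $K=N$. For $r=0,1$, define
\begin{equation}\label{eq:xy}
x_r=\sum_{i=0}^{K-1}b_{N,i}\,\phi_r(s_i),\qquad
y_r=\sum_{i=0}^{K-1}b_{N-1,i}\,\phi_r(s_i).
\end{equation}

\begin{prop}\label{prop:mom}
In the multicast model of Section~\ref{sec:model},
\begin{gather}
\E[X]=c+x_0,\qquad \E[X^2]=c^2+2x_1,\label{eq:momX}\\
\E[R]=c+y_0,\qquad p=\lambda_s y_0,\qquad \E[TI]=\lambda_s y_1.\label{eq:momR}
\end{gather}
\end{prop}
\begin{proof}
The proof is in Appendix B.
\end{proof}

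\subsection{Average (Peak) AoI}

\begin{theorem}\label{thm:main}
Let $1\le K\le N$. Suppose that the service times are i.i.d.\ shifted exponential with rate $\lambda_s>0$ and shift $c\ge0$, and that the deadlines are i.i.d.\ in $(c,\infty]$ and independent of the service times. Then, almost surely, every device has
\begin{align}
\bar\Delta_n&=\frac1{\lambda_s}+\frac{c}{\lambda_s y_0}+\frac{c^2+2x_1}{2(c+x_0)},\label{eq:mainavg}\\
\bar P_n&=\frac{c+x_0+\lambda_s y_1}{\lambda_s y_0},\label{eq:mainpeak}
\end{align}
where $x_r$ and $y_r$ are given by \eqref{eq:xy}.
\end{theorem}
\begin{proof}
The pairs $(X_j,T_j)$ are i.i.d., and $\E[X^2]<\infty$ by \eqref{eq:momX}. Since $R>c$ almost surely, $X$ and $T$ are positive, and \eqref{eq:momR} gives $p=\lambda_s(\E[R]-c)>0$. Hence Proposition~\ref{prop:age} applies. Substitute \eqref{eq:momX} and \eqref{eq:momR} into \eqref{eq:age}.
\end{proof}

\section{Average (Peak) AoI with Fixed and Randomly Distributed Deadlines}\label{sec:cases}

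\subsection{Fixed Deadline Case}

Let every deadline equal a constant $\TD\in(c,\infty)$. Then $G(t)=\one\{t<\TD\}$, and \eqref{eq:phi} becomes
\begin{equation}\label{eq:fixed}
\begin{split}
\phi_0(s)&=\frac{1-e^{-s(\TD-c)}}{s},\\
\phi_1(s)&=\frac{1+cs-(1+\TD s)\,e^{-s(\TD-c)}}{s^2}.
\end{split}
\end{equation}
With these values in \eqref{eq:xy}, equations \eqref{eq:mainavg} and \eqref{eq:mainpeak} give both ages in closed form.

\subsection{Random Deadline Case}

Let the deadlines be exponential with rate $\lambda_d$ and shift $c$. Then $G(t)=e^{-\lambda_d(t-c)}$ for $t\ge c$, and the same equations give the closed forms with
\begin{equation}\label{eq:random}
\phi_0(s)=\frac1{s+\lambda_d},\qquad
\phi_1(s)=\frac{1+c(s+\lambda_d)}{(s+\lambda_d)^2}.
\end{equation}
This completes the two cases treated in \cite{li}.

\section{Comparisons and Discussions}\label{sec:disc}

Nothing in this section is used in the proof of Theorem~\ref{thm:main}.

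The result of \cite{li} is stated as two expressions, (6) and (7) there, into which a list of conditional moments is to be substituted. Appendix C shows that those expressions equal \eqref{eq:age}, and it also recovers the conditional moments. The agreement is with the quantities as defined in \cite{li}, because some evaluations in the arXiv version contain misprints. For example, the last sum in the denominator of Proposition~2 there should be subtracted. As printed, the probability tends to $N/(3N-2K)$ instead of $1$ when $\TD\downarrow c$. Likewise, for $N=3$, $K=1$, and $H=3\lambda_s+\lambda_d$, the conditional mean in Proposition~4 there is $c+1/H$, whereas the printed formula gives $3c/2+1/(2H)$.

Equation \eqref{eq:mainavg} can also be written as
\begin{equation}\label{eq:three}
\bar\Delta_n=\frac1{\lambda_s}+\frac cp+\frac{\E[X^2]}{2\E[X]} .
\end{equation}
This form displays the tradeoff in choosing $K$ and the deadline. The shift $c$ is paid on each of the $1/p$ attempts that a delivery takes on average, and the last term is the time-average age of the update being transmitted. Without a deadline, $p=K/N$ by symmetry and $X=T_N(K)$. Then \eqref{eq:three} agrees with Theorem~2 and equation (17) in the arXiv version of \cite{zhong}.

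For an approximate numerical check, take $N=10$, $K=7$, $c=0.1$, $\lambda_s=1/3$, and a fixed deadline below $1$. Seven receptions before the deadline are then rare, so $X\approx\TD$ and $p\approx1-z(\TD)$. With these approximations, \eqref{eq:three} is smallest at $\TD\approx0.87$. The best deadline reported in \cite{li} for these parameters is $0.9$.

\section{Conclusions}\label{sec:con}

For shifted exponential service times, the average AoI and the average peak AoI of multicast with deadlines follow from one linear recursion and two binomial tail probabilities. The recursion tolerates any dependence within a transmission, so the reception outcomes need not be separated. Fixed and shifted exponential deadlines differ only in the integrals \eqref{eq:fixed} and \eqref{eq:random}.

\section*{Appendix}

\subsection{Proof of Proposition~\ref{prop:age}}

We use the following form of Birkhoff's ergodic theorem \cite[Ch.~6]{durrett}. If $(\xi_j)_{j\in\mathbb{Z}}$ is i.i.d.\ and $V_j=f(\xi_j,\xi_{j-1},\ldots)$ is integrable for a fixed measurable $f$, then $J^{-1}\sum_{j=1}^JV_j\to\E[V_1]$ almost surely.

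Let $A_j=\Delta_n(t_j)$. While update $j$ is being transmitted,
\[
\Delta_n(t_j+u)=u+A_j\one\{u<T_j\},\qquad 0\le u<X_j .
\]
The area under the age curve over this interval is therefore $X_j^2/2+A_jR_j$. If $I_j=1$, the peak is $A_j+T_j$. Moreover,
\begin{equation}\label{eq:rec}
A_{j+1}=X_j+(1-I_j)A_j .
\end{equation}

Extend the i.i.d.\ pairs to all $j\in\mathbb{Z}$. Iterating \eqref{eq:rec} backwards, as is standard for such recursions \cite{brandt}, gives the solution
\[
A_j^*=\sum_{k\ge1}X_{j-k}\prod_{l=1}^{k-1}(1-I_{j-l}).
\]
The factors in each term belong to different updates, so
\[
\E[A_j^*]=\E[X]\sum_{k\ge1}(1-p)^{k-1}=\frac{\E[X]}{p}<\infty .
\]
Two finite solutions of \eqref{eq:rec} coincide after the first $j\ge1$ with $I_j=1$, and such a $j$ exists almost surely. We may thus replace $A_j$ by $A_j^*$ in long-run averages. Since $A_j^*$ involves only earlier updates, it is independent of $(X_j,T_j)$. The ergodic theorem now gives, almost surely,
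\begin{align*}
\frac1J\sum_{j=1}^J\Big(\frac{X_j^2}{2}+A_jR_j\Big)&\to\frac{\E[X^2]}2+\frac{\E[X]\,\E[R]}{p},\\
\frac1J\sum_{j=1}^J I_j(A_j+T_j)&\to\E[X]+\E[TI].
\end{align*}
Divide the first line by $t_{J+1}/J\to\E[X]$ and the second by $J^{-1}\sum_{j\le J}I_j\to p$. This proves \eqref{eq:age}, with the limit \eqref{eq:defavg} taken along $\mathcal{T}=t_{J+1}$. The full limit follows because the integral in \eqref{eq:defavg} is nondecreasing in $\mathcal{T}$ and $t_{J+1}/t_J\to1$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:mom}}

Let $X'$ be the minimum of the deadline and the $K$-th smallest service time of the $N-1$ devices other than $n$. The latter is taken to be $\infty$ if $K=N$. Then $X'$ is independent of $T$, and
\begin{equation}\label{eq:remove}
I=\one\{T\le X'\},\qquad \{R>t\}=\{T>t,\ X'>t\}.
\end{equation}
For the first identity, each of $T\le X$ and $T\le X'$ says that $T\le\TD$ and that fewer than $K$ other service times are smaller than $T$. For the second, when $T>t$, each of $X>t$ and $X'>t$ says that $\TD>t$ and that fewer than $K$ other service times are at most $t$.

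Fix $t\ge c$ and write $z=z(t)$. Among $m$ devices, the number with service time at most $t$ is binomial with parameters $m$ and $1-z$. Hence
\begin{equation}\label{eq:tails}
\begin{split}
\PP(X>t)&=G(t)\,Q_N(z),\\
\PP(R>t)&=z\,\PP(X'>t)=G(t)\,Q_{N-1}(z),
\end{split}
\end{equation}
where, for $m\in\{N-1,N\}$,
\begin{equation}\label{eq:Q}
\begin{split}
Q_m(z)&:=\sum_{h=0}^{K-1}\binom mh(1-z)^hz^{N-h}\\
&\phantom{:}=\sum_{i=0}^{K-1}b_{m,i}\,z^{N-i}.
\end{split}
\end{equation}
To check the last equality, expand $(1-z)^h$ and use $\binom mh\binom hi=\binom mi\binom{m-i}{h-i}$. The coefficient of $z^{N-i}$ is
\[
\binom mi\sum_{l=0}^{K-1-i}(-1)^l\binom{m-i}{l},
\]
which telescopes to $b_{m,i}$ by Pascal's rule.

Since $z^{N-i}=e^{-s_i(t-c)}$, integrating \eqref{eq:tails} gives
\[
\int_c^\infty\! t^r\,\PP(X>t)\dd t=x_r,\quad
\int_c^\infty\! t^r\,\PP(R>t)\dd t=y_r .
\]
As $X,R\ge c$, the tail formula for moments yields the stated values of $\E[X]$, $\E[X^2]$, and $\E[R]$. Finally, $T$ has density $\lambda_s z(t)$ on $(c,\infty)$, and $\PP(X'\ge t)=\PP(X'>t)$ for all but countably many $t$. By \eqref{eq:remove} and \eqref{eq:tails},
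\begin{equation}\label{eq:hazard}
\E[T^rI]=\int_c^\infty t^r\lambda_s z(t)\,\PP(X'>t)\dd t=\lambda_s y_r .
\end{equation}
The cases $r=0$ and $r=1$ give $p$ and $\E[TI]$. \hfill$\square$

\subsection{Agreement with the Expressions of Li, Zhou, and Chen}

Let $W$ be the total length of the failed transmissions between two consecutive successful ones. Put $w=\E[W]$, $\sigma=\E[X\mid I=1]$, and $\tau=\E[T\mid I=1]$. The expressions (6) and (7) of \cite{li} are
\begin{equation}\label{eq:theirs}
\frac{\E[W^2]+\E[X^2\mid I=1]+2(\sigma+\tau)w+2\sigma\tau}{2(w+\sigma)}
\end{equation}
and $w+\sigma+\tau$. As a geometric sum of square-integrable terms, $W$ has a finite second moment. It has the law of $(1-I)(X+W')$, where $W'$ is a copy of $W$ independent of $(X,I)$. Hence
\[
pw=\E[X(1-I)],\quad p\,\E[W^2]=\E[X^2(1-I)]+2pw^2 .
\]
It follows that $w+\sigma=\E[X]/p$ and $w+\tau=\E[R]/p$, and that the numerator of \eqref{eq:theirs} is $\E[X^2]/p+2(w+\sigma)(w+\tau)$. Both expressions therefore reduce to \eqref{eq:age}.

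The four outcomes in \cite{li} are $\mathcal{C}_{\mathrm{S},1}$, $\mathcal{C}_{\mathrm{S},2}$, $\mathcal{C}_{\mathrm{F},1}$, and $\mathcal{C}_{\mathrm{F},2}$. The letter is S if $I=1$ and F otherwise. The digit is $1$ if $T_N(K)<\TD$ and $2$ otherwise. The rank of $T$ among the service times is uniform and independent of $(T_N(K),\TD)$. Also, $Q_N(z(t))$ and $Q_{N-1}(z(t))$ are the tail probabilities of $T_N(K)$ and $\min\{T,T_N(K)\}$. Condition on $T_N(K)$ for digit $1$ and on $\TD$ for digit $2$. For $r=0,1,2$, and with sums over $0\le i\le K-1$, this gives
\begin{align*}
\E[X^r\one_{\mathcal{C}_{\mathrm{S},1}}]&=\frac KN\sum_i b_{N,i}\,s_i\,\phi_r(s_i),\\
\E[X^r\one_{\mathcal{C}_{\mathrm{F},1}}]&=\frac{N-K}N\sum_i b_{N,i}\,s_i\,\phi_r(s_i),\\
\E[X^r\one_{\mathcal{C}_{\mathrm{F},2}}]&=\sum_i b_{N-1,i}\,\psi_r(s_i),\\
\E[X^r\one_{\mathcal{C}_{\mathrm{S},2}}]&=\sum_i (b_{N,i}-b_{N-1,i})\,\psi_r(s_i).
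\end{align*}
Here $\psi_r(s)=\E[\TD^re^{-s(\TD-c)}]$, which equals $\TD^re^{-s(\TD-c)}$ in the fixed case and $\lambda_d\phi_r(s)$ in the random case. Integration by parts gives $s\phi_2(s)=c^2+2\phi_1(s)-\psi_2(s)$. Whenever its conditioning event has positive probability, each quantity in Propositions 1--6 of \cite{li} is a ratio of these expressions or of their sums.

\begin{thebibliography}{9}

\bibitem{kaul}
S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, Orlando, FL, 2012.

\bibitem{costa}
M.~Costa, M.~Codreanu, and A.~Ephremides, ``On the age of information in status update systems with packet management,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~4, pp. 1897--1910, 2016.

\bibitem{li}
J.~Li, Y.~Zhou, and H.~Chen, ``Age of information for multicast transmission with fixed and random deadlines in IoT systems,'' arXiv:2003.08304, 2020.

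\bibitem{zhong}
J.~Zhong, E.~Soljanin, and R.~D. Yates, ``Status updates through multicast networks,'' in \emph{Proc. Allerton}, 2017, pp. 463--469. Corrected version: arXiv:1709.02427.

\bibitem{liconf}
J.~Li, Y.~Zhou, and H.~Chen, ``On the age of information for multicast transmission with hard deadlines in IoT systems,'' arXiv:2002.02125, 2020.

\bibitem{talak}
R.~Talak, S.~Karaman, and E.~Modiano, ``Can determinacy minimize age of information?'' arXiv:1810.04371, 2018.

\bibitem{kesidis}
G.~Kesidis, T.~Konstantopoulos, and M.~A. Zazanis, ``The distribution of age-of-information performance measures for message processing systems,'' arXiv:1904.05924, version of Jan. 2020.

\bibitem{durrett}
R.~Durrett, \emph{Probability: Theory and Examples}, 5th~ed. Cambridge University Press, 2019.

\bibitem{brandt}
A.~Brandt, ``The stochastic equation $Y_{n+1}=A_nY_n+B_n$ with stationary coefficients,'' \emph{Adv. Appl. Probab.}, vol.~18, no.~1, pp. 211--220, 1986.

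\end{thebibliography}

\end{document}
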